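# When Do Position Snapshots Determine a Second-Order Mean-Field Schrödinger Bridge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most likely evolution of interacting inertial agents, given their spatial distribution at several times, minimizes a nonconvex relative entropy. We characterize the interactions for which frequent observation makes the minimizer unique. We consider Lipschitz pair kernels $\Psi(x,v)$, whose Lipschitz constant in $x$ may grow linearly in $|v|$, with sub-Gaussian initial priors and data of finite cost. A minimizer then exists. Under continuous observation of positions, it is unique for all data if and only if $\Psi(x,v)=K(x)+\nabla G(x)v$, where $\nabla G$ is a Jacobian matrix. For these kernels and bounded cost, snapshots at spacing $\Delta$ confine the minimizers to a set of Hellinger diameter $O(\sqrt\Delta)$. For every other kernel, on short horizons and at small noise, there is one flow of spatial densities for which every observation schedule admits a prior with two minimizers at least a fixed distance apart. If $\Psi(x,v)=K(x)+Av$ with a constant matrix $A$, finitely many snapshots suffice at any interaction strength. Once their spacing is below a threshold set by the model and the cost, the minimizer is unique, and a sequence of linear Schrödinger problems started from the non-interacting bridge converges to it geometrically.

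## I. Introduction

Observations of a swarm often record where its agents are, but not their identities or velocities. The Schrödinger bridge completes such data with the evolution that is most likely under a prior model. The same evolution gives the least costly way to steer the swarm through the recorded configurations. For independent agents the bridge solves a strictly convex problem, so the data determine it. For interacting agents the prior force depends on the unknown evolution, and convexity is lost.

Eldesoukey, Haider, Napolitano, Chen, and Halder [1] posed this problem for inertial agents with a general interaction kernel and two position snapshots. Assuming that a regular minimizer exists, they derived its optimality system and proposed a fixed-point algorithm. They left existence open and suggested time-resolved snapshots as a next step.

We ask whether time-resolved positions remove the nonconvexity, so that the data single out one evolution and a fixed-point method finds it. The answer depends on the algebraic form of the interaction and not on its strength.

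**Related works.** Bridges of non-interacting inertial or partially observed agents are studied in [3]–[5], where the problems are convex. Kinetic bridges with Cucker–Smale and Morse interactions were introduced in [2]. For first-order mean-field bridges, existence is proved in [6], which also raises the question of uniqueness. Recent long-time results for first-order problems with mean-field running costs cover convex and mildly semiconvex costs [7]. For a non-cooperative kinetic model with full phase-space endpoints, [8] proves existence of equilibria and gives an example with several of them. Those equilibria solve a game and need not minimize the cost considered here. For first-order algorithms, [9] proves sublinear local convergence and [10] proves local contraction under smallness conditions.

It is well known that different dynamics can have the same marginals [11], [12]. Our question is whether the *most likely* of them is unique. The kernels that we single out include one-dimensional and Hessian alignment, for which the alignment force is known to be a total time derivative [13], [14]. We use that identity in the sufficiency proof. To our knowledge, neither its role in uniqueness of bridges nor its necessity has been established before.

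**Contributions.** Assume (A1) and (A2) below and data of finite cost. Call $\Psi$ *observable* if $\Psi(x,v)=K(x)+\nabla G(x)v$.

1. A bridge exists for every observation schedule, including the two-snapshot schedule of [1] (Proposition 1).
2. Continuous observation gives uniqueness for all data exactly when $\Psi$ is observable. For any other kernel, on short horizons and at small noise, no schedule removes the ambiguity for all priors (Theorem 1).
3. If $\Psi$ is observable and globally Lipschitz, then $O((1+E)^2)$ equally spaced snapshots give uniqueness and geometric convergence to the global minimizer. Here $E$ bounds the cost, and the constant depends on the model (Theorem 2). Together with Theorem 1, this decides for every globally Lipschitz kernel, the class assumed in [1], whether a finite sampling rate guarantees uniqueness at bounded cost.

**Organization.** Section II states the problem. Section III proves existence and the dichotomy. Section IV treats finite sampling rates and the algorithm. Section V gives examples, and Section VI concludes.

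## II. Main Problem

### A. Setting

Let $Z_t=(X_t,V_t)$ be the canonical process on $\Omega=\mathcal C([0,T];\mathbb R^{2d})$. Let $\mathcal M$ be the set of path measures $P$ with $\mathbb E_P\sup_t|Z_t|<\infty$, and write $p_0$ for the initial law of $P$. The kernel $\Psi:\mathbb R^{2d}\to\mathbb R^d$ and the initial prior $\gamma_0$ satisfy, for some $L,L_0>0$,

$$|\Psi(0,0)|\le L,\qquad |\Psi(x,v)-\Psi(x',v')|\le L\big((1+|v|)|x-x'|+|v-v'|\big),\tag{A1}$$

$$\int e^{|z|^2/L_0}\,\gamma_0(dz)\le 2.\tag{A2}$$

Assumption (A1) covers all globally Lipschitz kernels, and also Cucker–Smale kernels with bounded Lipschitz weights. It implies $|\Psi(x,v)|\le L(1+|x|+|v|)$.

For $P\in\mathcal M$, the mean-field force is $b_t[P](z)=\mathbb E_P\Psi(z-Z_t)$. Given $\sigma>0$, the prior $\Gamma(P)$ is the law of

$$dX_t=V_t\,dt,\qquad dV_t=b_t[P](Z_t)\,dt+\sigma\,dW_t,\qquad Z_0\sim\gamma_0.\tag{1}$$

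We write $R$ for the law of (1) without the force, and set

$$J(P)=\mathrm{KL}(P,\Gamma(P)),\qquad H(P)=\mathrm{KL}(P,R).$$

We use Girsanov's theorem in its finite-entropy form [15], [16]. Let $\Gamma$ be the law of (1) with a given continuous force $b_t(z)$ that is locally Lipschitz and of linear growth in $z$.

- **(G1)** If $\mathrm{KL}(P,\Gamma)<\infty$, then under $P$ we have $dX_t=V_tdt$ and $dV_t=(b_t(Z_t)+u_t)dt+\sigma dW_t$ for an adapted control $u$, and
$$\mathrm{KL}(P,\Gamma)=\mathrm{KL}(p_0,\gamma_0)+\frac1{2\sigma^2}\mathbb E_P\int_0^T|u_t|^2dt.\tag{2}$$
- **(G2)** If a process on any filtered probability space has these dynamics, then its law satisfies (2) with "$\le$".

The Hellinger distance is defined by $D^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies $D^2\le\min\{2,\mathrm{KL}\}$. By the Cauchy–Schwarz inequality,

$$|\mathbb E_{P'}Y-\mathbb E_PY|\le\sqrt2\,D(P,P')\big(\mathbb E_P|Y|^2+\mathbb E_{P'}|Y|^2\big)^{1/2}.\tag{3}$$

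Finally, if $P,P'$ have finite entropy relative to $\Gamma$ and $P_s=(1-s)P+sP'$, then

$$(1-s)\mathrm{KL}(P,\Gamma)+s\,\mathrm{KL}(P',\Gamma)-\mathrm{KL}(P_s,\Gamma)=(1-s)\mathrm{KL}(P,P_s)+s\,\mathrm{KL}(P',P_s).\tag{4}$$

### B. Problem Formalism

A *schedule* $\mathcal T$ is either a finite set $0=t_0<\dots<t_N=T$, with mesh $\Delta=\max_k(t_{k+1}-t_k)$, or the whole interval $[0,T]$, with $\Delta=0$. Given spatial distributions $(q_t)_{t\in\mathcal T}$, the problem is

$$\text{minimize } J(P)\ \text{ over }\ \mathcal A=\{P\in\mathcal M:\ J(P)<\infty,\ X_t\sim q_t\text{ for all }t\in\mathcal T\}.\tag{5}$$

We call its minimizers *bridges*, and put $\mathcal A_E=\{P\in\mathcal A:J(P)\le E\}$. For $\mathcal T=\{0,T\}$, this is the path-space problem of [1].

The kernel is *observable* if

$$\Psi(x,v)=K(x)+\nabla G(x)\,v\tag{6}$$

for some $K:\mathbb R^d\to\mathbb R^d$ and $G\in C^1(\mathbb R^d;\mathbb R^d)$, where $\nabla G$ is the Jacobian matrix.

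For any kernel $K(x)+A(x)v$, (A1) implies that $K$ and $A$ are $L$-Lipschitz and that $|A|\le L$. If such a kernel is globally Lipschitz, then $A$ is constant, as one sees by letting $|v|\to\infty$.

Unless stated otherwise, $C$ denotes a constant depending only on $d,L,L_0,T,\sigma$, and $C_E$ may also depend on $E$. Neither depends on the schedule or on $(q_t)$.

## III. Structure of Solutions

### A. Existence and Recovery of the Force

**Proposition 1 (Existence).** *Assume (A1) and (A2). On $\mathcal M$ we have $1+H\le C(1+J)$ and $1+J\le C(1+H)$. If $J(P)<\infty$, then $dV_t=a_tdt+\sigma dW_t$ under $P$, with*

$$\mathbb E_P\sup_t|Z_t|^2+\mathbb E_P\int_0^T|a_t|^2dt\le C(1+J(P)).\tag{7}$$

*The set $\mathcal A$ is convex and independent of $\Psi$, and each $\mathcal A_E$ is weakly compact. Hence a bridge exists whenever the non-interacting problem has finite value.*

*Proof.* Suppose $J(P)<\infty$ and take $u$ from (G1). By (A2) and the entropy inequality, $\mathbb E_P|Z_0|^2\le L_0(\mathrm{KL}(p_0,\gamma_0)+\log2)$. By (A1),

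$$|Z_t|\le|Z_0|+C\int_0^t\big(1+|Z_s|+\mathbb E_P|Z_s|\big)ds+\int_0^T|u_s|ds+\sigma\sup_s|W_s|.$$

Apply Gronwall's lemma first to the expectation and then pathwise. This gives (7) with $a=b[P](Z)+u$, and (G2) gives $H\le C(1+J)$. Conversely, if $H(P)<\infty$, the same argument gives (7) with $H$ in place of $J$. Then (G2) with $u=a-b[P](Z)$ gives $J\le C(1+H)$. Thus $\mathcal A$ is the intersection of $\{H<\infty\}$ with linear constraints.

Let $P_n\in\mathcal A_E$. Sublevel sets of $H$ are weakly compact, so a subsequence converges to some $P$ that satisfies the constraints. By (7), the forces $b[P_n]$ converge pointwise to $b[P]$, with uniform linear growth and uniform local Lipschitz bounds. Solving (1) with a common $(Z_0,W)$ and applying Gronwall's lemma shows that $\Gamma(P_n)\to\Gamma(P)$ weakly. Joint lower semicontinuity of $\mathrm{KL}$ gives $J(P)\le\liminf J(P_n)$. ∎

For example, a finite schedule is feasible if $\gamma_0$ is a nondegenerate Gaussian and each $q_{t_k}$ has finite second moment and finite differential entropy. One reweights $R$ so that $(X_{t_0},\dots,X_{t_N})$ has the product law.

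**Proposition 2 (Recovery of the Force).** *Assume (A1), (A2), and (6), and let $\ell$ be the Lipschitz constant of $\nabla G$. For $P,P'\in\mathcal A$ and $M=1+J(P)+J(P')$,*

$$\big|b_t[P'](x,v)-b_t[P](x,v)\big|\le C\sqrt{\Delta M}\,D(P,P')+C\ell\Delta M(1+|v|).\tag{8}$$

*Proof.* It suffices to treat finite schedules, since the continuous case follows by refinement. Let $t\in I=[t_k,t_{k+1}]$ and

$$Y=\Psi(x-X_t,v-V_t)-K(x-X_{t_k})-\nabla G(x-X_{t_k})v-\frac{G(x-X_{t_{k+1}})-G(x-X_{t_k})}{|I|}.$$

The subtracted terms have the same expectation under $P$ and $P'$. The left side of (8) is therefore $|\mathbb E_{P'}Y-\mathbb E_PY|$. Since $\frac{d}{ds}G(x-X_s)=-\nabla G(x-X_s)V_s$, we have $Y=Y_1+Y_2$, where

$$Y_1=K(x-X_t)-K(x-X_{t_k})+\nabla G(x-X_t)\frac1{|I|}\int_I(V_s-V_t)\,ds,$$

$$Y_2=\big(\nabla G(x-X_t)-\nabla G(x-X_{t_k})\big)v+\frac1{|I|}\int_I\big(\nabla G(x-X_s)-\nabla G(x-X_t)\big)V_s\,ds.$$

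By (7), $Y_1$ has second moment at most $C\Delta M$ under both laws, so (3) gives the first term of (8). With $V^*=\sup_s|V_s|$, we have $|Y_2|\le\ell\Delta V^*(|v|+V^*)$, so (7) gives the second. ∎

Thus the spatial flow determines an observable force, even though it need not determine the velocity distribution.

### B. Hidden Motions

For the converse we use two clouds of agents, each with two internal motions that produce the same spatial density. The motion of the first cloud changes the force on the second. The motion of the second changes how much that force helps the control. The cost then contains the product of two hidden variables, and so has a saddle. We must show that this saddle survives minimization over all path measures.

Fix a velocity unit $\kappa$, put $s=t/T$, and replace $V$ by $V/\kappa$. The controlled dynamics on $[0,1]$ become

$$dX_s=\tau V_s\,ds,\qquad dV_s=(\varepsilon b_s+u_s)\,ds+\nu\,dW_s,\tag{9}$$

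where $b_s$ is the mean-field force of a kernel $\Phi$ evaluated at $Z_s$, and

$$\tau=\kappa T,\qquad \nu=\sigma\sqrt T/\kappa,\qquad \varepsilon\,\Phi(x,v)=(T/\kappa)\,\Psi(x,\kappa v).\tag{10}$$

Relative entropies and Hellinger distances are unchanged. With $\|u\|^2=\mathbb E\int_0^1|u_s|^2ds$, the cost is $\mathrm{KL}(p_0,\gamma_0)+\|u\|^2/(2\nu^2)$.

Throughout this subsection, $\Phi$ satisfies (A1), $\tau\le1$, and $0<\nu\le\varepsilon\le1$. We fix a bound $B\ge1$. **Constants in this subsection depend only on $d,L,B$.**

Let $\mathcal Z\subset\mathbb R^{2d}$ be compact and let $\zeta:\mathcal Z\to\mathbb R^d$ be continuous, with $|z|+|\zeta(z)|\le B$ on $\mathcal Z$. The *guided path* from $z=(x,v)$ has acceleration $(1-s)\zeta(z)$. It is

$$\xi_s(z)=\big(y_s(z),\ v+(s-\tfrac{s^2}2)\zeta(z)\big),\qquad y_s(z)=x+\tau sv+\tau\pi(s)\zeta(z),\qquad \pi(s)=\tfrac{s^2}2-\tfrac{s^3}6 .$$

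We call $(\mathcal Z,\zeta,\lambda)$ a *guide* if $\lambda\in C_c^\infty(\mathbb R^d)$ satisfies

$$\tau\|\nabla^2\lambda\|_\infty\le1,\qquad \zeta(z)=\nabla\lambda(y_1(z))\quad\text{on }\mathcal Z.\tag{11}$$

The function $\lambda$ plays the role of the velocity-independent terminal costate of [1]. For measures on $\mathcal Z$, define

$$\mathcal Q(\delta,\delta')=\int_0^1(1-s)\iint\big\langle\zeta(z),\Phi(\xi_s(z)-\xi_s(z'))\big\rangle\,\delta(dz)\,\delta'(dz')\,ds,$$

$$\mathcal F(p)=\int\Big(\frac{|\zeta|^2}6-\frac{\lambda\circ y_1}\tau\Big)dp-\varepsilon\,\mathcal Q(p,p).$$

**Proposition 3 (Reduction to the Initial Law).** *There is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and every guide. Let $Z$ solve (9) with $Z_0\in\mathcal Z$. Write its acceleration as $\varepsilon b_s+u_s=(1-s)\zeta(Z_0)+w_s$, and assume $\|w\|<\infty$. Then*

$$-C\varepsilon^2\le\tfrac12\|u\|^2-\tau^{-1}\mathbb E\lambda(X_1)-\mathcal F(p_0)\le C(\varepsilon^2+\|w\|^2).\tag{12}$$

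*Proof.* Put $a^*_s=(1-s)\zeta(Z_0)$ and $b^*_s=\int\Phi(\xi_s(Z_0)-\xi_s(z'))\,p_0(dz')$. Write $(\cdot,\cdot)$ for the inner product associated with $\|\cdot\|$. Then $(a^*,b^*)=\mathcal Q(p_0,p_0)$.

We have $\sup_s\mathbb E|Z_s-\xi_s(Z_0)|^2\le C(\|w\|^2+\nu^2)$. Apply (A1) with the weight $1+|v|$ evaluated on the guided paths, which are bounded. This gives

$$\|b-b^*\|\le C(\|w\|+\nu),\qquad\|b\|\le C(1+\|w\|).\tag{13}$$

Next, $X_1-y_1(Z_0)=\tau\int_0^1(1-s)(w_sds+\nu dW_s)$. Expand $\lambda$ at $y_1(Z_0)$, use (11), and take expectations. The stochastic integral drops out of the first-order term, and we obtain

$$(a^*,w)=\tau^{-1}\mathbb E\big[\lambda(X_1)-\lambda(y_1(Z_0))\big]+\mathrm{Rem},$$

$$|\mathrm{Rem}|\le\tfrac12\mathbb E\Big|\int_0^1(1-s)(w_sds+\nu dW_s)\Big|^2\le\tfrac13(\|w\|^2+d\nu^2).$$

Since $u=a^*+(w-\varepsilon b)$, the middle expression in (12) equals

$$\mathrm{Rem}-\varepsilon(a^*,b-b^*)+\tfrac12\|w-\varepsilon b\|^2.$$

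The upper bound now follows from (13). Also by (13), this expression is at least $(\frac16-C\varepsilon)\|w\|^2-C\varepsilon\|w\|-C\varepsilon^2$. For small $\varepsilon$, minimizing over $\|w\|$ gives the lower bound. ∎

The lower bound holds for every control and uses only the last snapshot. This is why one construction will serve all schedules.

An *ensemble* is a random $C^1$ path $Z$, with $Z_0$ in a compact subset of the interior of $\mathcal Z$, such that

$$\dot X_s=\tau V_s,\qquad\dot V_s=(1-s)\zeta(Z_0)+w_s,\qquad\|w\|\le B\varepsilon.$$

Let $\{0,1\}\subset\mathcal S\subset[0,1]$. A signed measure is *hidden on $\mathcal S$* if it is the difference of the initial laws of two ensembles whose position laws agree at every $s\in\mathcal S$.

**Proposition 4 (Two Hidden Motions Give Two Bridges).** *There is $\varepsilon_1>0$ such that the following holds for $\varepsilon\le\varepsilon_1$. Suppose a guide admits measures $\delta_{\rm I},\delta_{\rm II}$, hidden on $\mathcal S$, with*

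$$\zeta=0\ \text{ on }\operatorname{supp}\delta_{\rm I},\qquad|\mathcal Q(\delta_{\rm II},\delta_{\rm I})|\ge1/B.\tag{14}$$

*Then there are smooth densities $(q_s)_{s\in\mathcal S}$ and numbers $E,r>0$, which may depend on all of the data above, with the following property. For every schedule contained in $\mathcal S$, some smooth prior density supported in $\mathcal Z$ gives optimal cost at most $E$ and two bridges with different initial laws and $D\ge r/2$.*

*Proof. Step 1: two competitors.* Let $\delta=\frac12(\delta_{\rm I}+\beta\delta_{\rm II})$ with $|\beta|\le1$. This measure is hidden on $\mathcal S$. Indeed, mixing the two ensembles of $\delta_{\rm II}$ with weights $(1\pm\beta)/2$ shows that $\beta\delta_{\rm II}$ is hidden, and averages of hidden measures are hidden. By (14),

$$4\mathcal Q(\delta,\delta)=\beta\,\mathcal Q(\delta_{\rm II},\delta_{\rm I})+\beta^2\mathcal Q(\delta_{\rm II},\delta_{\rm II}),$$

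and $|\mathcal Q(\delta_{\rm II},\delta_{\rm II})|\le C$. A small $\beta$ of the right sign gives $\mathcal Q(\delta,\delta)>8c$, where $c>0$ depends only on $d,L,B$.

To both ensembles of $\delta$ add the path $(X'+\tau sV',V')$, where $(X',V')$ is independent and has a smooth density supported in a small ball. Their position laws still agree on $\mathcal S$. If the ball is small enough, their initial laws $p^\pm$ are smooth densities supported in $\mathcal Z$, they satisfy $\|w\|\le2B\varepsilon$, and $\mathcal Q(p^+-p^-,p^+-p^-)\ge8c$.

Finally, add the independent noise $(\tau\nu\int_0^sW,\ \nu W_s)$. This gives path laws $P^\pm$ with common smooth position densities $q_s$ for $s\in\mathcal S$.

*Step 2: a barrier between them.* Take the prior $\bar p=(p^++p^-)/2$, and let $J$ be the corresponding cost. Put $\bar J=\frac12(J(P^+)+J(P^-))$ and $\Lambda=\tau^{-1}\int\lambda\,dq_1$. Since $\mathcal F$ is quadratic,

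$$\tfrac12\big(\mathcal F(p^+)+\mathcal F(p^-)\big)\le\mathcal F(\bar p)-2c\varepsilon.$$

Also $\mathrm{KL}(p^\pm,\bar p)\le\log2$. Apply (G2) and (12), in a filtration in which the ensemble path is known at time zero. This gives

$$\nu^2\bar J\le\Lambda+\mathcal F(\bar p)-2c\varepsilon+C\varepsilon^2.\tag{15}$$

By (G1) and (12), every finite-cost $P$ with $X_1\sim q_1$ satisfies

$$\nu^2J(P)\ge\Lambda+\mathcal F(p_0)-C\varepsilon^2.\tag{16}$$

The functional $\mathcal F$ is weakly continuous on probability measures on $\mathcal Z$. Hence there are $r>0$ and a smooth map $g$ into some $\mathbb R^n$, with $|g|\le1$ on $\mathcal Z$ and $\int g\,d\bar p=0$, such that $|\int g\,dp|\le2r$ implies $\mathcal F(p)\ge\mathcal F(\bar p)-c\varepsilon$.

Write $m(P)=\mathbb E_Pg(Z_0)$, and choose $\varepsilon_1\le\varepsilon_0$ with $2C\varepsilon_1<c$. Then (15) and (16) give

$$X_1\sim q_1\ \text{ and }\ J(P)\le\bar J\quad\Longrightarrow\quad|m(P)|>2r.\tag{17}$$

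*Step 3: tilting the prior.* Fix a schedule contained in $\mathcal S$. For $\theta\in\mathbb R^n$, the prior $\gamma^\theta\propto e^{\langle\theta,g\rangle}\bar p$ has cost

$$J(P)-\langle\theta,m(P)\rangle+\log\int e^{\langle\theta,g\rangle}d\bar p.$$

Its bridges are therefore the minimizers in

$$\phi(\theta)=\min_{P\in\mathcal A}\big\{J(P)-\langle\theta,m(P)\rangle\big\}.$$

The function $\phi$ is finite and concave, and $\phi(0)\ge0$. Since $P^\pm\in\mathcal A$ and $m(P^+)+m(P^-)=0$, we also have $\phi\le\bar J$. Thus $\phi(\theta)-r|\theta|$ attains its maximum at some $\theta^*$ with $|\theta^*|\le\bar J/r$.

For $\theta$ near $\theta^*$, the minimum may be restricted to one compact sublevel set of $J$. On that set $J$ is lower semicontinuous and $m$ is continuous. The subdifferential formula for a supremum of convex functions [19, Sec. D.4.4] then gives

$$\partial(-\phi)(\theta^*)=\operatorname{conv}\{m(P):P\text{ is a bridge for }\gamma^{\theta^*}\}.$$

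By optimality of $\theta^*$, there are bridges $P_i$ and convex weights $c_i$ such that $m'=\sum c_im(P_i)$ satisfies $|m'|\le r$ and $\langle\theta^*,m'\rangle\le0$. Consequently,

$$\sum c_iJ(P_i)=\phi(\theta^*)+\langle\theta^*,m'\rangle\le\bar J.$$

By (17), some $P_i$ has $|m(P_i)|>2r$. Since $|m'|\le r$, some $P_j$ has $|m(P_i)-m(P_j)|>r$. These two bridges have different initial laws, and (3) gives $D(P_i,P_j)\ge r/2$. Their cost is at most $E=\bar J+\bar J/r$. Neither $E$ nor $r$ depends on the schedule. ∎

Step 3 adapts the classical link between nonconvex rate functions and first-order phase transitions [18]. It is available because the initial velocities are unobserved, so that their prior enters the optimization.

### C. The Dichotomy

**Theorem 1 (Dichotomy for Position Data).** *Let $\Psi$ satisfy (A1).*

*(a) Suppose $\Psi$ is observable, (A2) holds, and the optimal cost is at most $E$. Then any two bridges satisfy $D(P,P')\le C_E\sqrt\Delta$. In particular, the bridge is unique under continuous observation.*

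*(b) Suppose $\Psi$ is not observable. For every sufficiently small $T$ and every $\sigma\in(0,\sqrt T]$, there are smooth densities $(q_t)_{t\in[0,T]}$, a compact subset of $\mathbb R^{2d}$, and $E,r>0$ with the following property. For every schedule, finite or continuous, some smooth prior density supported in that set gives optimal cost at most $E$ and two bridges with different initial laws and $D\ge r$. If $\Psi$ is affine in $v$, the same holds for any fixed $\sigma>0$ and all sufficiently small $T$.*

*Proof of (a).* Let $D=D(P,P')$ and $\bar P=(P+P')/2$. By Proposition 1 and convexity of $H$, we have $\bar P\in\mathcal A$ and $J(\bar P)\le C_E$. For $Q\in\{P,P'\}$ we have $D(Q,\bar P)\le D$, so (7) and (8) give

$$\Big(\mathbb E_Q\int_0^T|b_t[\bar P]-b_t[Q]|^2(Z_t)\,dt\Big)^{1/2}\le C_E(D\sqrt\Delta+\Delta).$$

By (G1) and (G2), it follows that $\mathrm{KL}(Q,\Gamma(\bar P))\le J(Q)+C_E(D\sqrt\Delta+\Delta)$. Apply (4) with $\Gamma=\Gamma(\bar P)$, and use $J(\bar P)\ge J(P)=J(P')$:

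$$\tfrac14D^2\le\tfrac12\mathrm{KL}(P,\bar P)+\tfrac12\mathrm{KL}(P',\bar P)\le C_E(D\sqrt\Delta+\Delta).$$

This proves (a).

*Proof of (b).* In (10) take $\varepsilon=T$, $\kappa\ge1$, and $\Phi(x,v)=\Psi(x,\kappa v)/\kappa$. Then $\Phi$ satisfies (A1) with the same $L$, and $\nu\le\varepsilon$ means $\sigma\le\kappa\sqrt T$. By Proposition 4, it suffices to verify (14) for $\mathcal S=[0,1]$ and all small $T$, with $B$ independent of $T$.

Both cases below use the same geometry, determined by a point $x_*\ne0$. Let $\mathcal Z_{\rm I}$ and $\mathcal Z_{\rm II}$ be the products of the closed balls of radius $|x_*|/4$ about $0$ and $x_*$, respectively, with a large closed velocity ball. Put $\mathcal Z=\mathcal Z_{\rm I}\cup\mathcal Z_{\rm II}$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ that vanishes within distance $|x_*|/3$ of $0$ and equals one within that distance of $x_*$. We always set $\zeta=0$ on $\mathcal Z_{\rm I}$.

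**Case 1: $\Psi$ is not affine in $v$.** Take $\kappa=1$, so that $\tau=T$ and $\Phi=\Psi$. Let $\vartheta$ be uniform on $[0,2\pi]$. For $e\in\mathbb R^d$ define

$$(O_ef)(v)=\mathbb Ef(v+e\sin\vartheta)-f(v).$$

We claim that $\big(O_e^2\Psi(x_*,\cdot)\big)(v_*)\ne0$ for some $x_*\ne0$, $v_*$, and $e$. Suppose not, and let $f$ be a mollification of $\Psi(x,\cdot)$ for some $x\ne0$. As $\varsigma\to0$,

$$0=O_{\varsigma e}^2f=\frac{\varsigma^4}{16}\partial_e^4f+o(\varsigma^4).$$

So $f$ is polynomial on every line. It has linear growth and is therefore affine. Removing the mollifier and using continuity at $x=0$ shows that $\Psi$ is affine in $v$, a contradiction.

For $\varrho>0$, the random paths

$$t\mapsto\varrho e\cos(\vartheta+t/\varrho)\qquad\text{and}\qquad t\mapsto\varrho e\cos\vartheta\tag{18}$$

have the same position law at all times. Let $\delta_{\rm I}$ be the difference of their initial phase-space laws, and let $\delta_{\rm II}$ be its translate by $(x_*,v_*)$. As $\varrho\to0$,

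$$\Upsilon:=\iint\Psi(z-z')\,\delta_{\rm II}(dz)\,\delta_{\rm I}(dz')\longrightarrow\big(O_e^2\Psi(x_*,\cdot)\big)(v_*).$$

Fix $\varrho$ so small that $\Upsilon\ne0$ and $\varrho|e|<|x_*|/4$.

Let $\zeta=\zeta_0:=\mu\Upsilon$ on $\mathcal Z_{\rm II}$, and let $\lambda(x)=\langle\zeta_0,x\rangle\chi(x)$. For fixed $\mu$, condition (11) holds when $\tau$ is small. In the first cloud use the paths (18) with $t=Ts$. In the second add $x_*+\tau sv_*+\tau\pi(s)\zeta_0$ to them. These paths satisfy $|w_s|\le\varepsilon|e|/\varrho$, so both measures are hidden on $[0,1]$ once $B\ge|e|/\varrho$. As $T\to0$,

$$\mathcal Q(\delta_{\rm II},\delta_{\rm I})\to\int_0^1(1-s)\iint\Big\langle\zeta_0,\Psi\big(z-z'+(0,(s-\tfrac{s^2}2)\zeta_0)\big)\Big\rangle\,\delta_{\rm II}(dz)\,\delta_{\rm I}(dz')\,ds.$$

This limit equals $\mu|\Upsilon|^2/2+o(\mu)$ as $\mu\to0$. Fixing a small $\mu>0$, and then a large $B$, gives (14) for all small $T$.

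**Case 2: $\Psi=K(x)+A(x)v$, and $A$ is not a Jacobian.** By the Poincaré lemma, $d\ge2$ and there are vectors $\alpha,\alpha'$ for which

$$\omega=(\partial_\alpha A)\alpha'-(\partial_{\alpha'}A)\alpha\in L^\infty(\mathbb R^d;\mathbb R^d)$$

is not zero. We claim that, for some orthonormal $e,e'$, the distribution $\partial_{e'}^3\langle e,\omega\rangle$ is nonzero on $\mathbb R^d\setminus\{0\}$.

Suppose not. Then $\langle e,\omega\rangle$ is a bounded polynomial on almost every line parallel to $e'$, so $\partial_{e'}\langle e,\omega\rangle=0$ for every orthonormal pair. Every mollification of $\omega$ then has a scalar Jacobian matrix. Its $k$th component depends only on $x_k$, so the scalar is constant because $d\ge2$. Boundedness forces the scalar to vanish, and $\omega$ is constant. But $\omega$ is a sum of derivatives of bounded functions, so its averages over large balls tend to zero. Hence $\omega=0$, a contradiction.

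Choose orthonormal coordinates whose first two axes are $e,e'$, and choose $x_*\ne0$ in the support of $\partial_{x_2}^3\omega_1$. Take smooth functions $f_{\rm I},f_{\rm II}$ supported in the interiors of $\mathcal Z_{\rm I},\mathcal Z_{\rm II}$, whose velocity integrals $\rho_{\rm I},\rho_{\rm II}$ satisfy

$$\int\partial_{x_2}^3(\omega_1*\rho_{\rm I})\,\rho_{\rm II}\,dx\ne0.\tag{19}$$

To do so, first choose $\rho_{\rm II}$ pairing nontrivially with $\partial_{x_2}^3\omega_1$, and then let $\rho_{\rm I}$ be a narrow mollifier.

For parameters $\tau,\mu>0$, set

$$\zeta(z)=\mu(x_1+\tau v_1)e\ \text{ on }\mathcal Z_{\rm II},\qquad\lambda(x)=\frac{\mu x_1^2\,\chi(x)}{2(1+\tau\mu/3)}.$$

On $\mathcal Z_{\rm II}$ we have $\langle e,y_1(z)\rangle=(1+\tau\mu/3)(x_1+\tau v_1)$. Thus (11) holds for small $\tau$ and $\mu$. Define the signed densities

$$\delta_{\rm I}=\big(\langle\alpha,\nabla_x\rangle\langle\alpha',\nabla_v\rangle-\langle\alpha',\nabla_x\rangle\langle\alpha,\nabla_v\rangle\big)f_{\rm I},\qquad\delta_{\rm II}=\mathcal L_\mu f_{\rm II},$$

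where

$$\mathcal L_\mu=\partial_{x_2}^2(\partial_{x_2}\partial_{v_1}-\partial_{x_1}\partial_{v_2})+\tau\mu\Big(\frac{\partial_{x_2}\partial_{v_2}^2}{2\tau^2}-\frac{\partial_{v_2}^3}{6\tau^3}\Big)(\partial_{v_1}-\tau\partial_{x_1}).$$

Both operators are formally self-adjoint. The first is John's ultrahyperbolic operator [20], and it annihilates every smooth function of $x+\tau sv$. On smooth functions of $y_s(z)$ with $z\in\mathcal Z_{\rm II}$, we have $\partial_{v_2}=\tau s\,\partial_{x_2}$. So $\mathcal L_\mu$ acts on them as

$$\partial_{x_2}^3\big[(1+\tau\mu\pi(s))\,\partial_{v_1}-(\tau s+\tau^2\mu\pi(s))\,\partial_{x_1}\big],$$

which gives zero by the chain rule.

Thus $y_s$ pushes both measures forward to zero for every $s$. Normalize their positive and negative parts and let them follow the guided paths. This shows that positive multiples of $\delta_{\rm I}$ and $\delta_{\rm II}$ are hidden on $[0,1]$, with $w=0$.

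Let $\mathcal Q^\circ$ denote $\mathcal Q$ for the kernel $A(x)v$. Because $\delta_{\rm I}$ has zero position marginal at all times, the force it exerts at time $s$ does not depend on the velocity of the receiving agent. The first component of this force at position $y$ is

$$F_s(y)=-\int\big\langle e,A(y-x'-\tau sv')v'\big\rangle\,\delta_{\rm I}(dz').$$

Integration by parts gives $F_0=\omega_1*\rho_{\rm I}$. For fixed $\tau$,

$$\lim_{\mu\to0}\frac{\mathcal Q^\circ(\delta_{\rm II},\delta_{\rm I})}\mu=\int_0^1(1-s)\int(x_1+\tau v_1)\,F_s(x+\tau sv)\,\mathcal L_0f_{\rm II}\,dz\,ds.$$

Split $x_1+\tau v_1=(x_1+\tau sv_1)+\tau(1-s)v_1$. The first part gives a function of $x+\tau sv$, which integrates to zero against $\mathcal L_0f_{\rm II}$. The operator $\mathcal L_0$ does not depend on $\tau$, and so

$$\lim_{\tau\to0}\lim_{\mu\to0}\frac{\mathcal Q^\circ(\delta_{\rm II},\delta_{\rm I})}{\tau\mu}=\frac13\int v_1F_0(x)\,\mathcal L_0f_{\rm II}\,dz=\frac13\int(\partial_{x_2}^3F_0)\,\rho_{\rm II}\,dx.$$

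This is nonzero by (19). Fix a small $\tau$, and then a small $\mu$, with $\mathcal Q^\circ(\delta_{\rm II},\delta_{\rm I})\ne0$.

Now put $\kappa=\tau/T$. The guide and the hidden measures do not depend on $T$. As $T\to0$, the kernel $\Phi=K/\kappa+A(x)v$ converges to $A(x)v$ locally uniformly. Hence (14) holds with a fixed $B$ for all small $T$. The noise condition reads $\sigma\le\tau/\sqrt T$. It holds for small $T$ both when $\sigma\le\sqrt T$ and when $\sigma$ is fixed. ∎

The two bridges in (b) have the same initial position density, so they disagree about the initial velocities. Under continuous observation they have the same spatial density at every instant, and both are global minimizers.

## IV. Computational Approach

We now assume

$$\Psi(x,v)=K(x)+Av\quad\text{with a constant matrix }A.\tag{20}$$

Under (A1), these are exactly the observable kernels that are globally Lipschitz.

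For $P\in\mathcal A$, with control $u$ given by (G1), define

$$h_t[P](z)=-\sigma^{-2}\,\mathbb E_P\langle u_t,\Psi(Z_t-z)\rangle,$$

$$J_P(P')=\mathrm{KL}(P',\Gamma(P))+(\mathbb E_{P'}-\mathbb E_P)\int_0^Th_t[P](Z_t)\,dt.$$

The function $h_t[P]$ is the reaction rate in the Schrödinger system of [1]. Minimizing $J_P$ over $\mathcal A$ is a linear multi-marginal Schrödinger problem with frozen force and reaction rate. We denote its minimizer by $S(P)$.

> **Algorithm 1 (Frozen-Coefficient Iteration).** Choose $P^{(0)}\in\mathcal A$. For $k=0,1,\dots$, compute $b[P^{(k)}]$ and $h[P^{(k)}]$, and set $P^{(k+1)}=S(P^{(k)})$.

This is a variant of the nested scheme of [1]. It updates the two coefficients together and solves each linear problem exactly. The analysis combines Proposition 2 with Csiszár's projection inequality [17] and the usual three-point argument for mirror descent [21].

**Theorem 2 (Finite Sampling Rate).** *Assume (A1), (A2), and (20). There is $C_*=C_*(d,L,L_0,T,\sigma)$ such that the following holds whenever $\mathcal A_E\ne\emptyset$ and*

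$$\eta:=C_*(1+E)\sqrt\Delta\le\tfrac14.\tag{21}$$

1. *There is exactly one bridge $P^\star$, and $J(P)\ge J(P^\star)+\frac34D^2(P,P^\star)$ on $\mathcal A_E$.*
2. *The map $S$ is well defined on $\mathcal A_E$ and does not increase $J$. Its only fixed point there is $P^\star$.*
3. *For every $P^{(0)}\in\mathcal A_E$, Algorithm 1 satisfies $D^2(P^{(k)},P^\star)\le2(3\eta)^k$.*

*Proof.* Let $P,P'\in\mathcal A$. Write $D=D(P,P')$, $M=1+J(P)+J(P')$, and $\delta b=b[P']-b[P]$. Proposition 2 with $\ell=0$ gives $\|\delta b\|_\infty\le CD\sqrt{\Delta M}$. Define, under $R$, the stochastic integral

$$Y=\int_0^T\big\langle\delta b_t(Z_t),\ dV_t-b_t[P](Z_t)\,dt\big\rangle.$$

Since $P,P'\ll R$, the same random variable represents this integral under $P$ and $P'$. By (7), its second moments under both laws are at most $CM\|\delta b\|_\infty^2$.

The definition of $h$ gives $J_P(P')=\mathrm{KL}(P',\Gamma(P))-\sigma^{-2}\mathbb E_PY$. The entropy on the right is finite by (G2). Using (2) for both $\Gamma(P)$ and $\Gamma(P')$ and expanding the square, we find

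$$\sigma^2\big(J(P')-J_P(P')\big)=\mathbb E_PY-\mathbb E_{P'}Y+\tfrac12\mathbb E_{P'}\int_0^T|\delta b_t(Z_t)|^2dt.$$

By (3) and $\Delta\le T$,

$$|J(P')-J_P(P')|\le C_1\sqrt\Delta\,M\,D^2.\tag{22}$$

Set $C_*=4C_1$ and let $P\in\mathcal A_E$. If $J_P(P')\le E$, then (21), (22), and $D^2\le2$ give $J(P')\le E+\frac18(1+E+J(P'))$. Hence $P'\in\mathcal A_{2E+1}$. On that set, (22) gives

$$|J(P')-J_P(P')|\le\eta\,D^2(P,P').\tag{23}$$

Since $J_P(P)=J(P)\le E$, we may minimize $J_P$ over the compact set $\mathcal A_{2E+1}$. The path functional $\int h_t[P](Z_t)dt$ is continuous and has linear growth, so (7) makes $J_P$ lower semicontinuous there. Thus a minimizer $S=S(P)$ exists.

For $P'\in\mathcal A$, put $S_s=(1-s)S+sP'$. Identity (4) and $J_P(S_s)\ge J_P(S)$ give

$$J_P(P')-J_P(S)\ge\mathrm{KL}(P',S_s)\ge D^2(P',S_s).$$

Letting $s\to0$ yields

$$J_P(P')\ge J_P(S)+D^2(P',S).\tag{24}$$

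In particular, $S$ is unique. Taking $P'=P$ and using (23) gives

$$J(S)\le J(P)-(1-\eta)D^2(P,S).$$

So $S$ does not increase $J$, and every bridge is a fixed point.

Conversely, let $P^\star\in\mathcal A_E$ be any fixed point. For $P'\in\mathcal A_E$, (23) and (24) give

$$J(P')\ge J(P^\star)+(1-\eta)D^2(P',P^\star).\tag{25}$$

Thus $P^\star$ is the only bridge. This proves items 1 and 2.

Finally, (23), (24), and the triangle inequality give

$$\begin{aligned}J(S)&\le J_P(P^\star)-D^2(P^\star,S)+\eta D^2(P,S)\\&\le J(P^\star)+3\eta D^2(P,P^\star)-(1-2\eta)D^2(P^\star,S).\end{aligned}$$

Combining this with (25) for $P'=S$ gives $(2-3\eta)D^2(S,P^\star)\le3\eta D^2(P,P^\star)$. Item 3 follows. ∎

There is no smallness assumption on $K$ or $A$. Suppose the snapshots come from one evolution $Q$ of finite cost, and let $P^{(0)}$ be the non-interacting bridge, the initialization proposed in [1]. Then $H(P^{(0)})\le H(Q)$, so Proposition 1 gives $J(P^{(0)})\le C(1+J(Q))$ for every schedule. Hence $O((1+J(Q))^2)$ equally spaced snapshots ensure (21), and the contraction factor improves as the mesh shrinks.

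**Corollary 1.** *For a globally Lipschitz kernel $\Psi$, the following are equivalent.*

1. *$\Psi(x,v)=K(x)+Av$ with a constant matrix $A$.*
2. *Every feasible problem with continuous observation and a prior satisfying (A2) has a unique bridge.*
3. *For all $T,\sigma,L_0,E$ there is $\Delta_0>0$ such that the bridge is unique whenever (A2) holds, the optimal cost is at most $E$, and the schedule is finite with mesh at most $\Delta_0$.*

*Proof.* Item 1 implies the others by Theorem 2. If it fails, then $\Psi$ is not observable, and Theorem 1(b) contradicts both. The priors there have a common compact support, so they satisfy (A2) with a common $L_0$. ∎

## V. Examples

Let $K$ be Lipschitz, and let $\psi$ and $\nabla^2U$ be bounded and Lipschitz. For $A(x)=-\psi(x)I_d$ we have

$$(\partial_\alpha A)\alpha'-(\partial_{\alpha'}A)\alpha=(\partial_{\alpha'}\psi)\alpha-(\partial_\alpha\psi)\alpha'.$$

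This vanishes for all $\alpha,\alpha'$ exactly when $d=1$ or $\psi$ is constant. The theorems therefore classify the standard models as follows.

| Kernel $\Psi(x,v)$ | Effect of refining the schedule at bounded cost |
|---|---|
| Attraction–repulsion $K(x)$, with or without uniform alignment | Unique at a finite sampling rate |
| $K(x)-\psi(x)v$ with $d=1$, including the kernel in the numerical example of [1] | Diameter $O(\sqrt\Delta)$; unique under continuous observation |
| Hessian alignment $K(x)-\nabla^2U(x)v$, any $d$ | Diameter $O(\sqrt\Delta)$; unique under continuous observation |
| Cucker–Smale $K(x)-\psi(x)v$ with $d\ge2$ and nonconstant $\psi$ | Non-uniqueness persists for suitable data, at any noise level |
| Saturated alignment $-\psi(x)v/\sqrt{1+\lvert v\rvert^2}$ with $\psi\not\equiv0$, any $d$ | Non-uniqueness persists for suitable data, at small noise |

Even in the first row, no fixed number of snapshots works for all data.

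**Proposition 5 (Fixed Schedules Do Not Suffice).** *Let $\Psi(x,v)=K(x)$ be smooth, Lipschitz, and not affine. Fix $0=s_0<\dots<s_N=1$. For all sufficiently small $T$ and all $\sigma\in(0,\sqrt T]$, there are smooth snapshots at the times $Ts_k$ and a smooth compactly supported prior with at least two bridges.*

*Proof.* Put $n=N+1$. There are $x_*\ne0$ and $e$ with $\zeta_0:=\partial_e^{2n}K(x_*)\ne0$. Otherwise $K$ would be polynomial on every line, and hence affine by linear growth.

Use the guide of Case 1 with this $\zeta_0$ and a small fixed $\tau$. Let $f_{\rm I},f_{\rm II}$ be smooth probability densities supported near $(0,0)$ and $(x_*,0)$. Define $\delta_{\rm I},\delta_{\rm II}$ by applying to them the operator

$$\prod_{k=0}^N\big(\langle e,\nabla_v\rangle-\tau s_k\langle e,\nabla_x\rangle\big).$$

On functions of $y_s(z)$, this operator acts as $\tau^n\prod_k(s-s_k)\,\langle e,\nabla_x\rangle^n$. As in Case 2, positive multiples of both measures are therefore hidden on $\{s_0,\dots,s_N\}$. For $\Phi=K$, integration by parts gives

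$$\mathcal Q(\delta_{\rm II},\delta_{\rm I})=(-1)^n\tau^{2n}\int_0^1(1-s)\prod_k(s-s_k)^2\iint\big\langle\zeta_0,\partial_e^{2n}K(y_s(z)-y_s(z'))\big\rangle f_{\rm II}(z)f_{\rm I}(z')\,dz\,dz'\,ds.$$

The inner product is positive when $\tau$ and the supports are small, so this quantity is nonzero. In (10) take $\kappa=\tau/T$ and $\varepsilon=T^2/\tau$. Then $\Phi=K$, and $\sigma\le\sqrt T$ gives $\nu\le\varepsilon$. Proposition 4 applies for small $T$. ∎

With $N=1$, this shows that the two-snapshot problem of [1] has several global minimizers for suitable data, for every such positional force.

## VI. Concluding Remarks

Under (A1) and (A2), continuous position data determine the mean-field bridge for all feasible data exactly when the pair force is a function of relative position plus the time derivative of another such function. For every other kernel there are data for which measuring positions more often does not resolve the ambiguity. For globally Lipschitz observable kernels, a finite sampling rate gives both uniqueness and geometric convergence to the global minimizer.

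Three questions remain open. For observable kernels with nonconstant $\nabla G$, we prove only the $O(\sqrt\Delta)$ bound at positive mesh, and we do not know whether exact uniqueness holds there. The priors in Theorem 1(b) depend on the schedule, and it would be useful to know which kernels give non-uniqueness for Gaussian priors. Finally, Theorem 2 assumes that each linear problem is solved exactly, so it does not cover the interleaved Sinkhorn sweeps of [1].
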